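# Keys can be forgotten: deciding sorted keyset flows over dense keys on unbounded graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decision procedure for verification conditions about keyset flows on finite heap graphs of unbounded size, with arbitrary sharing and cycles. It assumes that keys are rational and only compared, that searches are deterministic, and that edgesets are finite unions of open intervals. It covers invariants that require every live node to receive its own keys, and invariants that bound the flow from below by intervals closed at the node's keys. Both kinds may be combined with reachability, pointer typing, and in-degree constraints. For such invariants we decide whether an update preserves them, and whether a given, possibly unbounded, region is a footprint of the update. We also show that the problem becomes undecidable if the flow ranges over sets of integers, if edgesets may be singletons, if sortedness is dropped while negative tests on the flow remain, or if sortedness is assumed of two flows at once.

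## 1 Introduction

In the flow framework [7,8,13], a global property of a heap graph is stated as a condition on each single node and a value that a fixed point computation assigns to that node. Its main application is the verification of concurrent search structures, whose heaps need not be trees. Meyer, Wies, and Wolff [13] gave the framework a least fixed point semantics, together with algorithms that find and check the footprint of an update. Their algorithms work on flow graphs of bounded size, and they name the unbounded case as a challenge. This paper addresses that case for the keyset flow, which is the flow used in all of their benchmarks.

**Background.** Each pointer of a search structure has an *edgeset*, the keys whose search continues along it [17]. The *inset* of a node consists of the keys whose search arrives at the node. Insets form the least flow for the monoid of sets of keys under union. A node is *live* if its inset is not empty, and we call a heap *sorted* if every live node has its own keys in its inset. On lists and search trees this is the usual ordering invariant, but it makes sense on every graph.

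**Unbounded footprints.** A few writes can change unboundedly many insets. To delete an inner key from a binary search tree, one overwrites it with its successor, and this shifts the insets along two paths of arbitrary length. Existing techniques approximate the effect on those paths [14], or have the program or ghost code traverse them [8,12]. These techniques are sound, but they are not decision procedures.

A decision procedure faces two obstacles. Flow values come from an infinite domain, and they relate the keys of distant nodes. Moreover, the graphs have unbounded treewidth, so tree automata do not apply.

**Contributions.** Our positive results concern deterministic searches over rational keys with open edgesets, and the assertion language of Sect. 2.

- We decide verification conditions for sorted invariants and for lower-bound invariants (Theorem 1, Corollary 2). There is no bound on the heap, its treewidth, or the number of modified nodes.
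- Under the same preconditions, we decide whether a given region is a footprint in the sense of [13] (Corollary 3).
- We prove that each of four relaxations is undecidable, already with one key per node (Theorem 10).

One of these relaxations is the use of sets of integers as flow values, as in [13]. Insets are ghost state, so a proof about a program with integer keys is free to use sets of rationals instead. For sorted invariants, this choice separates a decidable problem from an undecidable one.

The main new step is key elimination (Sect. 3). Finitely many reachability flows retain everything that our preconditions can observe about insets. The finite-state problem that remains is solved in Sect. 4 by a signed counting strategy due to Jeż, Michaliszyn, and Witkowski [5]. We have not implemented the procedure and do not claim that it is efficient.

## 2 Unbounded Keyset Flow Graphs

We describe an update by one structure that holds both the *old* and the *new* state.

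**Heaps.** Fix finite sets of labels, pointer fields, key fields, and *parameters*. Parameters stand for the keys held in program variables. For each of the two states, a label specifies:

- whether the node is the root;
- which key fields the node *stores*;
- an *edgeset* for each pointer field. This is a finite union of open intervals whose endpoints are key fields stored in that state, parameters, or $\pm\infty$.

A *heap* consists of a finite set $X$ of labeled nodes, a partial function $f:X\rightharpoonup X$ for each pointer field, and rational values for the parameters and all stored keys. We require that each state has exactly one root and that, in each state, the edgesets of a node are pairwise disjoint.

Let $E_f(x)$ be the old edgeset of field $f$ at $x$. The old flow graph $h$ gives the root the inflow $\mathbb Q$. Its edge from $x$ to $y$ carries the function $m\mapsto m\cap\bigcup_{f(x)=y}E_f(x)$. We write $\mathit{is}$ for its least flow. Thus $k\in\mathit{is}(x)$ if and only if some path from the root to $x$ has $k$ in all its edgesets. The new state yields $h'$ and $\mathit{is}'$ in the same way.

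The *type* of a node is its label together with the order type of its keys and the parameters. To express shape properties we add a *token flow* over a finite set $T$. Each type specifies a set of initial tokens and, for each pointer field, a relation on $T$. The flow $\mathit{tok}:X\to\mathbb P(T)$ is the least one that contains the initial tokens and is closed under taking images along pointers. Any finite number of reachability flows, in either state, can be combined into one token flow.

**Assertions.** Node formulas are given by

$$\varphi ::= \tau \mid t\in\mathit{tok}\mid R\cap\mathit{is}\neq\varnothing\mid J\subseteq\mathit{is}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle f\rangle\varphi\mid \#_{\ge n}(\varphi_f)_f ,$$

with the same two inset atoms for $\mathit{is}'$. Here $\tau$ tests the type. The formula $\langle f\rangle\varphi$ says that the $f$-successor exists and satisfies $\varphi$. The formula $\#_{\ge n}(\varphi_f)_f$ holds at $x$ if there are at least $n$ pairs $(y,f)$ with $f(y)=x$ and $y\models\varphi_f$.

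We call $R\cap\mathit{is}\neq\varnothing$ a *meet* and $J\subseteq\mathit{is}$ a *cover*. Both $R$ and $J$ are intervals, possibly singletons, whose endpoints are key fields, parameters, or $\pm\infty$. The interval $J$ must be closed at every endpoint that is a key field. A cover is *global* if it mentions no key field. For instance, $p\in\mathit{is}$ is a global cover when $p$ is a parameter. An atom is false if it mentions a key field that the node does not store in the state concerned.

An *assertion* is a Boolean combination of statements $\exists^{\ge n}x.\,\varphi$. This includes $\forall x.\,\varphi$, which corresponds to an iterated separating conjunction. Sortedness is expressed with meets:

$$\mathsf{Sorted}\ \triangleq\ \forall x.\ \mathit{is}\neq\varnothing\rightarrow\bigwedge_{\kappa\text{ stored}}\kappa\in\mathit{is}.$$

We write $\mathsf{Sorted}'$ for its version in the new state, and $P\models Q$ if every heap that satisfies $P$ satisfies $Q$. An occurrence of an atom is *positive* if it lies under an even number of negations.

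**Definition 1.** An assertion $P$ is *admissible* if

1. its atoms on $\mathit{is}'$ are global covers,
2. its non-global covers occur positively, and
3. its meets occur positively, or $\mathsf{Sorted}$ is a conjunct of $P$.

**Definition 2.** Given $P$ and $Q$, the *exact* atoms are the global covers, the meets on $\mathit{is}$ if $\mathsf{Sorted}$ is a conjunct of $P$, and the meets on $\mathit{is}'$ if $\mathsf{Sorted}'$ is a conjunct of $Q$. A formula is exact if all its inset atoms are. We call $Q$ *checkable* if each of its conjuncts is exact or has the form $\forall x.\,\varphi$, where $\varphi$ is a Boolean combination of covers and exact node formulas.

**Theorem 1 (Decidability).** *For admissible $P$ and checkable $Q$, it is decidable whether $P\models Q$.*

A *sorted invariant* has the form $\mathsf{Sorted}\wedge A$, where the inset atoms of $A$ are meets and global covers, in any polarity. A *lower-bound invariant* has the form $\forall x.\,\varphi$, where $\varphi$ is a positive Boolean combination of covers and of formulas without inset atoms. Both kinds speak about the old state, and a prime denotes the version for the new state. The following is a special case of Theorem 1.

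**Corollary 2 (Invariants).** *Let $\mathit{Inv}$ be a conjunction of sorted and lower-bound invariants. Let $U$ be an assertion whose inset atoms are global covers. It is decidable whether $\mathit{Inv}\wedge U\models\mathit{Inv}'$.*

Every loop-free command that only compares and copies keys is described by such a $U$. Each accessed node is named by a label component that occurs once, and each key that is read is named by a parameter. A rewritten pointer becomes two fields, one with an empty new edgeset and one with an empty old edgeset. As in [13], nodes to be allocated are present from the start.

*Example 1.* In the lists of [13], an unmarked node stores $\kappa$ and has the edgeset $(\kappa,\infty)$. A marked node passes all keys and need not store one. Consider the invariant that the heap is sorted, unmarked nodes are live, and at most one edge into each node carries keys. It is a sorted invariant, because an edge carries keys exactly if the inset of its source meets its edgeset. ∎

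*Example 2.* A node of a binary search tree has the edgesets $(-\infty,\kappa)$ and $(\kappa,\infty)$. For in-place deletion, $U$ names a node $x$ with key $p$ and a node $y$ with key $q>p$. It states that $y$ has no left child and that $(p,q]\subseteq\mathit{is}(y)$. In the new state, $x$ stores $q$ and $y$ is bypassed. This update motivates [14], and it is an instance of Corollary 2. ∎

**Footprints.** We recall the notion from [13]. The restriction $h|_Y$ keeps the nodes in $Y$ and their outgoing edges, and treats what they receive from elsewhere as inflow. Its *transfer function* maps an inflow to the outflow of the resulting least flow. For $h,h'$ with the same inflow, $Y$ is a *footprint* if

- $h|_{X\setminus Y}=h'|_{X\setminus Y}$,
- $h|_Y$ and $h'|_Y$ have the same inflow $\mathit{in}$, and
- their transfer functions agree on all inflows below $\mathit{in}$.

**Corollary 3 (Footprints).** *Given an admissible $P$ and a set of labels, it is decidable whether the nodes with these labels form a footprint in every heap that satisfies $P$.*

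All three results remain true if stored keys and parameters must be integers, as long as insets are subsets of $\mathbb Q$. Multiplying by a common denominator turns any heap into one of this kind and preserves all assertions.

The language has limits. It offers no arithmetic on keys. For unnamed nodes, it has no test for equality of two pointers and no direct comparison between the keys of two nodes. In particular, edgesets that depend on the key of the successor, as in skip lists, are not covered.

## 3 Eliminating Keys

We fix the order type of the parameters, which is a finite case distinction. The parameters then cut $\mathbb Q$ into finitely many *cells*, each a point or an open interval. A *skeleton* is a heap without key values. It records the pointers and the type of each node, and it obeys the requirements on roots and edgesets.

**Theorem 4 (Key Elimination).** *From an admissible $P$ one can compute an assertion $P^\sharp$ without inset atoms, over additional tokens and a finite node annotation, such that some heap satisfies $P$ if and only if some annotated skeleton satisfies $P^\sharp$.*

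A skeleton does not determine the insets. Instead, it gives an upper bound on the atoms that can hold, and one choice of keys attains this bound at all nodes at once.

### 3.1 Cell Tokens

For every cell $C$ and every open cell $I$, the root emits the following tokens.

| Token | Passes along a pointer whose edgeset |
|---|---|
| $\mathit{some}_C$ | meets $C$ |
| $\mathit{all}_C$ | contains $C$ |
| $\mathit{low}_I$ | contains a nonempty initial segment of $I$ |
| $\mathit{high}_I$ | contains a nonempty final segment of $I$ |

Since $\mathbb Q$ is dense, these conditions depend only on the type of the source.

A heap is *saturated* if, whenever $\mathit{is}(x)$ meets an open cell $I$, it contains all old keys of $x$ that lie in $I$. Sorted heaps are saturated. We translate a meet by

$$(R\cap\mathit{is}\ne\varnothing)^\sharp\ \triangleq\ \bigvee_C\ \big(R\cap C\neq\varnothing\ \wedge\ \mathit{some}_C\in\mathit{tok}\big),$$

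where the first conjunct is a type test.

**Lemma 5 (Tokens).** *The following hold in every heap, and likewise for the new state.*

1. *A nonempty interval is contained in $\mathit{is}(x)$ if and only if it is contained in all edgesets of a single path from the root to $x$. In particular, $C\subseteq\mathit{is}(x)$ if and only if $\mathit{all}_C\in\mathit{tok}(x)$.*
2. *A meet implies its translation. In a saturated heap the two are equivalent.*

### 3.2 Realizing Skeletons

Covers that mention stored keys need one more piece of information. Let $k_1<\dots<k_n$ be the keys of $x$, old or new, in an open cell $I$. They split $I$ into open *gaps*, numbered $0,\dots,n$. We annotate $x$ with a *break* $\beta(x,I)\in\{0,\dots,n\}$.

Define a set $G(x)$ cell by cell.

- If $\mathit{all}_C\in\mathit{tok}(x)$, then $G(x)$ contains $C$.
- Otherwise, suppose that the cell is an open cell $I$ with $n\ge1$ and $\mathit{some}_I\in\mathit{tok}(x)$. Then $G(x)$ contains $I$ except for the following gaps. Gap $0$ is omitted if $x$ lacks $\mathit{low}_I$. Gap $n$ is omitted if $x$ lacks $\mathit{high}_I$. Gap $\beta(x,I)$ is omitted if $x$ has both tokens.
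- In all other cases, $G(x)$ is disjoint from the cell.

We translate $J\subseteq\mathit{is}$ to $J\subseteq G$. This condition depends only on the node's type, tokens, and breaks. By Lemma 5(1), the translation of a global cover is equivalent to the cover. Global covers on $\mathit{is}'$ are translated in the same way, with tokens for the new state.

**Lemma 6 (Abstraction).** *Every heap can be annotated so that every cover implies its translation.*

**Lemma 7 (Realization).** *Every annotated skeleton is the skeleton of a saturated heap in which $G(x)\subseteq\mathit{is}(x)$ for all nodes $x$.*

The assertion $P^\sharp$ is obtained by translating all inset atoms of $P$.

*Example 3.* Take binary search tree nodes and no parameters, so that $\mathbb Q$ is the only cell. By Lemma 7, every rooted graph with left and right pointers can be given keys that make it sorted. Hence sortedness implies no bound on treewidth. ∎

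## 4 Deciding Skeletons

**Theorem 8 (Skeletons).** *For assertions without inset atoms, satisfiability over finite annotated skeletons is decidable.*

One can guess the flow at each node and check the flow equation locally. However, the guessed solution may not be the least one, because a token can justify itself around a cycle. These are the vanishing flows of [13]. Different tokens share pointers, so rewiring to break a cycle for one token may create a cycle for another. We therefore detect cycles by a determinant and sum it over all wirings.

A *tile* has finitely many colored in-ports and out-ports. Each port has one *channel* for every element of $T$. The tile also carries a rational matrix $W$, whose rows are its in-channels and whose columns are its out-channels.

A *network* is a finite list of tiles together with a color-preserving bijection $\sigma$ from out-ports to in-ports. We extend $\sigma$ to channels. The matrix $A$ of the network is indexed by in-channels. Its entry $A(\alpha,\sigma\gamma)$ is $W(\alpha,\gamma)$ if $\alpha$ and $\gamma$ belong to the same tile of the list, and $0$ otherwise. The *value* of the network is $\det(\mathrm{Id}-A)$.

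**Lemma 9 (Networks).** *Given a list of mandatory tiles and a finite set of optional tiles, consider the networks formed from the mandatory tiles and any number of copies of optional ones. If all their values are nonnegative, one can decide whether some value is positive.*

The proof sums the values of all networks with $n$ optional tiles and computes a differential equation for the generating function of these sums. The equation bounds the first $n$ with a nonzero sum.

## 5 Limits of Decidability

**Theorem 10 (Undecidability).** *Satisfiability of an assertion $P$ is undecidable in each of the following settings. This holds even if every node stores at most one key and all inset atoms are meets. In (a)–(c), $P$ does not mention $\mathit{is}'$.*

- *(a) $\mathsf{Sorted}$ is a conjunct of $P$, but keys are integers and insets are subsets of $\mathbb Z$.*
- *(b) $\mathsf{Sorted}$ is a conjunct of $P$, but edgesets $\{\kappa\}$ are allowed.*
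- *(c) Meets may occur negatively although $\mathsf{Sorted}$ is not a conjunct of $P$.*
- *(d) $P$ is the conjunction of $\mathsf{Sorted}$, $\mathsf{Sorted}'$, and an assertion without inset atoms.*

In the first three settings, an inset can represent a pair of counters. Part (d) explains the asymmetry of Theorem 1: sortedness of the new state can be checked, but it cannot be assumed.

## 6 Related Work

The flow framework is due to Krishna, Shasha, and Wies [7] and was revised in [8,13]. Edgesets and insets go back to Shasha and Goodman [17]. The path replacement principle of [13] compares the transfer functions of flow graphs of bounded size, for a whole class of flow monoids. Corollary 3 is specific to keysets, but it treats infinite families of graphs.

Context-aware separation logic [14] handles unbounded footprints through a sound approximation of the change in the flow. The shape analysis of [19] combines flows with a view abstraction, and computes its transformer for updates that are local to the view. Both are implemented and aim at practical proofs. We know of no earlier decidability or undecidability result for keyset flows on unbounded general graphs.

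Decidable logics with inductive predicates, or with trees and data, typically rest on bounded treewidth or on a tree backbone [4,10,16]. Without data, general graphs are within reach of two-variable and description logics. Charatonik and Witkowski [3] allow counting and two forests. Kotek et al. [6] allow any number of reachability assertions, provided that assertions which share a pointer field concern disjoint sets of nodes. Our cell tokens share both nodes and pointers.

The closest work in technique is that of Jeż, Michaliszyn, and Witkowski [5]. They decide finite satisfiability of two-variable logic, without counting, with any number of successor relations. They cancel cyclic wirings by signs and bound the first nonzero count by a recurrence. Sect. 4 applies this strategy to branching flows, and we do not claim the strategy as new.

Our proof of Lemma 9 also uses the classical Grassmann formula for determinants and Wick's rule (see [2]), the dimension count of Lipshitz [9], and a differential form of a device of Wegschaider [18]. Making unreliable counters exact through a conserved total, as we do for Theorem 10, is familiar from lossy counter machines [11].

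## A Proofs of Section 2

**Proof of Theorem 1.** By Theorems 4 and 8, satisfiability of admissible assertions is decidable. We reduce to this problem.

Suppose first that $\mathsf{Sorted}'$ is a conjunct of $Q$. It fails in a heap exactly if, for some values of two fresh parameters $p$ and $q$, some node satisfies $p\in\mathit{is}'$ and $q\notin\mathit{is}'$ and has a new key equal to $q$. This statement uses only global covers, so its conjunction with $P$ is admissible. If that conjunction is satisfiable, we answer no.

Otherwise, the new state is sorted, and hence saturated, in every model of $P$. For each order type of the parameters, Lemma 5(2) then lets us replace all meets on $\mathit{is}'$ in $Q$ by their translations. We may therefore assume that $Q$ has no meets on $\mathit{is}'$.

We treat each conjunct $Q_i$ separately. If $Q_i$ is exact, then $P\wedge\neg Q_i$ is admissible, and we test it for satisfiability.

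Otherwise, $Q_i$ is $\forall x.\,\varphi$ as in Definition 2. Introduce a fresh parameter $p_\kappa$ for each key field $\kappa$. Obtain $\varphi^*$ from $\varphi$ by replacing $\kappa$ with $p_\kappa$ in each non-global cover, and conjoining to that cover the test that its key fields are stored. These covers are evaluated at $x$ itself. So $Q_i$ fails exactly if, for some values of the $p_\kappa$, some node satisfies $\neg\varphi^*$ and has $\kappa=p_\kappa$ for all its stored keys. The conjunction of this statement with $P$ is admissible. ∎

**Proof of Corollary 3.** Let $Y$ be the set of nodes with the given labels. Each key travels independently of the others. Hence the outflow for any inflow is the union of the outflows for the inflows below it that consist of one key on one edge. It follows that $Y$ fails to be a footprint exactly if the two roots differ, or there is a key $p$ for which one of the following holds.

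1. For some $v\notin Y$ and some $w$, the edge from $v$ to $w$ admits $p$ in exactly one state.
2. For some $v,w$, exactly one of which is in $Y$, the key $p$ flows from $v$ to $w$ in exactly one state.
3. There are $u,v\in Y$ and $w\notin Y$ as follows. The node $u$ is the root or receives $p$ from outside $Y$ in the old state. In exactly one state, the search for $p$ from $u$ stays in $Y$ up to $v$ and then moves to $w$.

Make $p$ a fresh parameter. Extend the labels by marks for $u$, $v$, and $w$, each carried by exactly one node. For case 3, add one token per state. It starts at $u$, and nodes of $Y$ pass it along pointers whose edgeset in that state contains $p$.

Each case is now an assertion whose only inset atoms are $p\in\mathit{is}$ and $p\in\mathit{is}'$. Its conjunction with $P$ is admissible. ∎

## B Proofs of Section 3

Insets are open, because they are unions of finite intersections of edgesets. We use the following observation twice.

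$(*)$ *Let $V$ be an open set that meets the open cell $I$ and contains the old keys of $x$ in $I$. Let $R$ be an interval that meets $I$ and whose endpoints are old keys of $x$, parameters, or $\pm\infty$. Then $V\cap R\cap I\ne\varnothing$.*

This is clear if $R\supseteq I$. Otherwise, $R$ has an endpoint in $I$. That endpoint is an old key of $x$, so $V\cap I$ contains a neighborhood of it. By density, this neighborhood meets $R$.

**Proof of Lemma 5.** (1) One direction is immediate. For the other, let $J\subseteq\mathit{is}(x)$. Edgesets are disjoint, so each key has a unique search path.

Suppose that all keys of $J$ have followed a common path to a node $y$ and have not yet reached $x$. All of them continue, so the edgesets of $y$ cover $J$. Let $E$ be an edgeset of $y$ that meets $J$.

Assume $J\not\subseteq E$. Since $E$ is a finite union of open intervals with rational or infinite endpoints, $J$ contains a boundary point $s\notin E$ of $E$. The edgeset that contains $s$ is open, so it intersects $E$. This contradicts disjointness.

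Hence $J\subseteq E$, and the common path extends by one step. Any fixed key of $J$ reaches $x$ after finitely many steps, and so does the common path.

(2) If $k\in R\cap\mathit{is}(x)$ lies in the cell $C$, then $\mathit{some}_C$ follows the search path of $k$ to $x$. This gives the implication.

For the converse, let the heap be saturated. For a point cell $C$, the tokens $\mathit{some}_C$ and $\mathit{all}_C$ travel together, and (1) applies. For an open cell $I$, we show that $\mathit{some}_I\in\mathit{tok}(x)$ implies that $\mathit{is}(x)$ meets $I$, by induction along the path of the token. The claim holds at the root. The induction step is $(*)$, applied to the inset of the source and to an interval of the edgeset that meets $I$. A final application of $(*)$ shows that $\mathit{is}(x)$ meets $R$. ∎

**Proof of Lemma 6.** For each node $x$ and open cell $I\not\subseteq\mathit{is}(x)$, pick $s\in I\setminus\mathit{is}(x)$. Let $\beta(x,I)$ be a gap that contains $s$ or has $s$ as an endpoint. Choose the other breaks arbitrarily.

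Let the cover $J\subseteq\mathit{is}$ hold at $x$, and consider a cell that meets $J$. If the cell is contained in $\mathit{is}(x)$, it is contained in $G(x)$ by Lemma 5(1).

Otherwise, it is an open cell $I$ in which $J$ has an endpoint. Then $n\ge1$ and $\mathit{some}_I\in\mathit{tok}(x)$. The interval $J$ contains every gap that it meets, so it suffices to show that it contains no omitted gap.

- If $J$ contains gap $0$, then $\mathit{low}_I\in\mathit{tok}(x)$ by Lemma 5(1).
- If $J$ contains gap $n$, then $\mathit{high}_I\in\mathit{tok}(x)$ for the same reason.
- If $J$ contained gap $\beta(x,I)$, it would contain $s$, because $J$ is closed at its endpoints inside $I$. This is impossible.

Hence $J\cap I\subseteq G(x)$. ∎

**Proof of Lemma 7.** Choose parameter values of the fixed order type. This determines the keys that equal a parameter. Within an open cell $I$, the edgesets of a node depend only on its type and on its keys in $I$. We can therefore place the keys of each open cell separately. We always respect the order that a node's type prescribes. Cells whose $\mathit{all}$-token reaches $x$ will be contained in $\mathit{is}(x)$ for every placement, by Lemma 5(1).

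*The outer paths.* A node passes $\mathit{low}_I$ along at most one pointer. So the nodes with this token form a simple path $x_0,x_1,\dots$ from the root. Likewise, the nodes with $\mathit{high}_I$ form a simple path $y_0,y_1,\dots$.

We classify the keys in $I$ of these nodes. If a node is only on the first path, its keys are *low*. If it is only on the second, they are *high*. If it is on both, the keys below its break gap are low and the others are high.

Choose disjoint open intervals in $I$, ordered as

$$\dots<L_1<L_0<H_0<H_1<\dots$$

Put the low keys of $x_i$ into $L_i$, and the high keys of $y_j$ into $H_j$.

An element of $I$ that lies in or below $L_i$ is in gap $0$ of each of $x_0,\dots,x_{i-1}$. It therefore follows $\mathit{low}_I$ and reaches $x_i$. Symmetrically, an element of $I$ in or above $H_j$ reaches $y_j$. For a node $x$ on these paths that lacks $\mathit{all}_I$, every element of $G(x)\cap I$ is at most one of its low keys or at least one of its high keys. So all of $G(x)\cap I$ reaches $x$.

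*The remaining nodes.* Let $D$ be the set of nodes treated so far. For $x\in D$, let $V(x)$ be the open set of keys in $I$ that reach $x$ by a path within $D$. We maintain that $V(x)$ is nonempty and contains all keys of $x$ in $I$. This holds after the first step.

Suppose that some node with $\mathit{some}_I$ is outside $D$. Since the root is in $D$, there is a pointer from some $y\in D$ to some $z\notin D$ whose edgeset $E$ meets $I$. By $(*)$, the open set $V(y)\cap E$ is nonempty. Put all keys $k_1<\dots<k_n$ of $z$ in $I$ into one open interval contained in this set, and add $z$ to $D$.

No set $V(x)$ shrinks, so the invariant is kept. The node $z$ lacks both $\mathit{low}_I$ and $\mathit{high}_I$. Hence $G(z)\cap I$ is empty or equal to $[k_1,k_n]$, and it is contained in $V(z)$.

When the process stops, place the keys of the other nodes arbitrarily. These nodes lack $\mathit{some}_I$, so neither their inset nor their set $G$ meets $I$. The resulting heap is saturated and satisfies $G(x)\subseteq\mathit{is}(x)$ everywhere. ∎

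**Proof of Theorem 4.** All constructs other than negation are monotone.

Let a heap satisfy $P$, and annotate it by Lemma 6. Every inset atom of $P$ implies its translation. An atom that occurs negatively is a global cover, or else it is a meet and the heap is sorted. In both cases it is equivalent to its translation by Lemma 5. Hence the annotated skeleton satisfies $P^\sharp$.

Conversely, let an annotated skeleton satisfy $P^\sharp$, and realize it by Lemma 7. The heap is saturated, so meets and global covers are equivalent to their translations. The remaining covers occur positively. They follow from their translations, because $G(x)\subseteq\mathit{is}(x)$. Hence the heap satisfies $P$. ∎

## C Proofs of Section 4

**Proof of Lemma 9.** Let $d_n$ be the sum of the values of all networks whose list consists of the mandatory tiles followed by $n$ optional ones. Each $d_n$ is computable and nonnegative. It suffices to compute a bound on the least $n$ with $d_n\ne0$.

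*Step 1: a single network.* Take anticommuting variables $\xi_\alpha$ for the in-channels and $\eta_\gamma$ for the out-channels. Associate with each tile the even element

$$\prod_{\alpha,\gamma}\big(1+W(\alpha,\gamma)\,\xi_\alpha\eta_\gamma\big).$$

Let $\Pi$ be the product of these elements over the tiles in the list. For a wiring $\sigma$, define a linear functional $\mathbb E_\sigma$. It has value $1$ on $\prod_{\gamma\in \Gamma}\eta_\gamma\xi_{\sigma\gamma}$ for each set $\Gamma$ of out-channels. It has value $0$ on monomials that are not of this form up to sign.

Rename $\eta_\gamma$ to $\eta_{\sigma\gamma}$. The terms of $\Pi$ that contribute to $\mathbb E_\sigma(\Pi)$ are $\prod_{\alpha\in K}A(\alpha,\rho\alpha)\,\xi_\alpha\eta_{\rho\alpha}$, where $K$ is a set of in-channels and $\rho$ is a permutation of $K$. Reordering the variables yields the sign $(-1)^{|K|}\operatorname{sgn}\rho$. Therefore

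$$\mathbb E_\sigma(\Pi)=\sum_K(-1)^{|K|}\det A[K,K]=\det(\mathrm{Id}-A).$$

*Step 2: all wirings.* For each color $c$ and each $S\subseteq T$, take generators $a_{c,S}$ and $b_{c,S}$. They are *odd* if $|S|$ is odd, and *even* otherwise. Odd generators anticommute with one another, and even generators commute with everything.

Define a linear functional $\mathbb E$ by

$$\mathbb E\Big(\prod_i(a_ib_i)^{m_i}\Big)=\prod_i m_i!\,,$$

where $i$ ranges over the pairs $(c,S)$ and $m_i\le1$ for odd generators. It is $0$ on monomials in which some $a_i$ and $b_i$ have different degrees.

A *matching* of a word $\omega$ in the generators pairs, for every $i$, the occurrences of $a_i$ bijectively with those of $b_i$. Its sign is the sign incurred by rearranging $\omega$ into the product of the matched pairs $a_ib_i$. Then $\mathbb E(\omega)$ is the sum of the signs of all matchings of $\omega$. Indeed, if the degrees differ, there is no matching. If an odd generator occurs twice, then $\omega=0$, and exchanging the partners of two fixed occurrences is a sign-reversing involution. In the remaining case there are $\prod_i m_i!$ matchings, all with the same sign.

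Fix an order on $T$. For an out-port $o$, let $\eta_{o,S}$ be the product of the variables of its channels in $S$, in increasing order. For an in-port $e$, define $\xi_{e,S}$ in the same way, in decreasing order. Then

$$\eta_{o,S}\,\xi_{e,S}=\prod_{t\in S}\eta_{o,t}\,\xi_{e,t}.$$

Expand the element of a tile as a linear combination of products with exactly one such factor per port, where $S$ may be empty. Replace $\eta_{o,S}$ by $a_{c,S}$ and $\xi_{e,S}$ by $b_{c,S}$, where $c$ is the color of the port. Call the result the *polynomial* of the tile.

Consider a product in the corresponding expansion of $\Pi$, and let $\omega$ be its word. The matchings of $\omega$ are exactly the wirings that connect only ports with equal sets $S$. For such a wiring $\sigma$, the value of $\mathbb E_\sigma$ on the product is the sign of the matching. For all other wirings it is $0$. Hence $\sum_\sigma\mathbb E_\sigma(\Pi)$ equals $\mathbb E$ applied to the product of the tiles' polynomials.

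Let $F_0$ be the product of the polynomials of the mandatory tiles, and let $F$ be the sum of those of the optional tiles. We obtain

$$d_n=\mathbb E(F_0F^n).$$

*Step 3: a differential equation.* Let $Z(s)=\sum_nd_ns^n/n!$, and let $z_1,\dots,z_N$ be the even generators. Write $F=g+w$, where $g\in\mathbb Q[z]$ and every monomial of $w$ contains an odd generator. Then $w$ is nilpotent, so $F_0\exp(sw)$ is a polynomial. Applying $\mathbb E$ to its odd generators yields a polynomial $q\in\mathbb Q[s,z]$ with

$$Z=\Lambda(q),\qquad\text{where}\quad\Lambda(u)\triangleq\mathbb E\big(u\exp(sg)\big)\in\mathbb Q[[s]].$$

The map $\Lambda$ is $\mathbb Q[s]$-linear.

Let $\bar z_i$ be the generator paired with $z_i$, and write $\partial_i=\partial/\partial z_i$. On monomials one checks that $\mathbb E(\partial_iu)=\mathbb E(\bar z_iu)$. Define the operators

$$D_0=\partial_s+g,\qquad D_i=\partial_i+s\,(\partial_ig)-\bar z_i\quad(1\le i\le N).$$

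Then $\Lambda(D_0u)=\partial_s\Lambda(u)$, and $\Lambda(D_iu)=0$ for $i\ge1$. Moreover, $D_i(vu)=vD_iu+(\partial_iv)u$. For a multi-index $\mu$, put $D^\mu=D_1^{\mu_1}\cdots D_N^{\mu_N}$. Repeated use of the last two identities gives

$$\Lambda(v\,D^\mu u)=(-1)^{|\mu|}\,\Lambda\big((\partial^\mu v)\,u\big).\tag{1}$$

Let $\delta=\max(1,\deg g)$. Consider the $\binom{m+N+1}{N+1}$ polynomials $D^\mu D_0^jq$ with $|\mu|+j\le m$. Their degree in $z$ is at most $\deg q+m\delta$, so they lie in a $\mathbb Q(s)$-vector space of dimension $O(m^N)$. By increasing $m$ and solving linear systems, we therefore find a nontrivial relation

$$\sum_{\mu,j}c_{\mu,j}(s)\,D^\mu D_0^jq=0,\qquad c_{\mu,j}\in\mathbb Q[s].$$

Choose $\nu$ of least total degree such that some $c_{\nu,j}$ is nonzero. Multiply the relation by $z^\nu$ and apply $\Lambda$. Every other $\mu$ that occurs satisfies $\partial^\mu z^\nu=0$. By (1), we are left with a nonzero constant times the nontrivial equation

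$$\sum_jc_{\nu,j}(s)\,Z^{(j)}(s)=0.$$

*Step 4: the bound.* Write the operator of this equation as $\sum_{i,j}r_{ij}s^i\partial_s^j$. Let $\ell$ be the least value of $i-j$ with $r_{ij}\neq0$. The polynomial

$$\chi(n)=\sum_{i-j=\ell}r_{ij}\;n(n-1)\cdots(n-j+1)$$

is nonzero, since its summands have distinct degrees.

If $n$ is least with $d_n\ne0$, then the coefficient of $s^{n+\ell}$ in the equation is $\chi(n)\,d_n/n!$. So $n$ is a root of $\chi$, and the roots of $\chi$ can be bounded effectively. ∎

**Proof of Theorem 8.** We count the annotation as part of the type, and we add to the assertion that each state has exactly one root. Let $B\ge1$ bound $|T|$ and all thresholds in the assertion.

A *profile* consists of a type, a set of tokens that includes the initial ones, and truth values for all node subformulas. A *color* is a triple $(u,f,v)$ of a profile, a pointer field, and a profile. We require that all tokens which $u$ sends along $f$ are tokens of $v$.

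A tile has a profile $v$ and the following data.

- Each pointer field $f$ is null or has a color $(v,f,\cdot)$. A colored field is either an out-port or *loose*.
- For each color $(\cdot,\cdot,v)$, there are at most $B$ in-ports.
- Each non-initial token $t$ of $v$ has a *parent* $(e,t')$. Here $e$ is an in-port, say of color $(u,f,v)$, and $t'$ is a token of $u$ that produces $t$ along $f$.

The truth values in $v$ must be locally consistent. Atoms are evaluated on the type and tokens of $v$, and Boolean connectives as usual. A formula $\langle f\rangle\varphi$ is evaluated on the target profile of field $f$. Counting formulas are evaluated on the source profiles of the in-ports. There are finitely many such tiles.

We set $W((e,t'),(o,t))=1$ if $(e,t')$ is the parent of $t$, for every out-port $o$. All other entries are $0$.

In a network, the parents link each non-initial token of a tile to a token of a predecessor tile. These links have a cycle if and only if the directed graph of $A$ has one. If there is no cycle, then $A$ is nilpotent and the value is $1$. Suppose there is a cycle. Each column of $A$ has at most one nonzero entry, so the cycle is a strongly connected component. Its diagonal block in the block triangular form of $\mathrm{Id}-A$ is singular, and the value is $0$.

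Call a multiset of tiles *good* if it meets two conditions. Its profiles satisfy the assertion, and for every color of a loose field, some tile in the multiset has $B$ in-ports of that color. We claim that the assertion is satisfiable if and only if some network on a good multiset has value $1$.

Given a model, assign each node its actual profile. Choose as parents the last steps of shortest derivations of the tokens. For each node and color, wire all incoming pointers if there are at most $B$. Otherwise wire exactly $B$ of them, including those used by parents, and declare the others loose. This truncation preserves all counting formulas. The multiset is good and the parent links are acyclic, so the value is $1$.

Conversely, take a network of value $1$ on a good multiset. Read its wires as pointers. Direct each loose field to a tile with $B$ in-ports of its color, which changes no counting formula. By the definition of colors, the token sets of the profiles are closed under propagation, so they contain the least flow. The parent links are acyclic, so these sets are also contained in the least flow. By induction on subformulas, every node has the profile of its tile. Hence the assertion holds, and the claim follows.

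Whether a multiset is good depends only on its multiplicities truncated at $B$. For each of the finitely many good truncated multisets, take its tiles as mandatory, and take the tiles of multiplicity $B$ as optional. Lemma 9 decides each case. ∎

## D Proofs of Section 5

**Proof of Theorem 10(a)–(c).** Consider a two-counter machine with instructions $\mathit{inc}_j$, $\mathit{dec}_j$, and $\mathit{zero}_j$ for $j=1,2$. It is undecidable whether the machine has a run from its initial to its final state that starts and ends with both counters zero [15].

We use one parameter $p$ and the two *sides* $S_1=(-\infty,p)$ and $S_2=(p,\infty)$. The heap consists of two lists along a field $\mathit{next}$.

The *supply list* consists of the root, some *suppliers* for side 1, a node with key $p$, and some suppliers for side 2, in this order. Each of its nodes stores a key $\kappa$, satisfies $\kappa\in\mathit{is}$, and has the $\mathit{next}$-edgeset $(\kappa,\infty)$. So the keys increase along the list.

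A supplier also has a field $\mathit{out}$. Its edgeset is $(-\infty,\kappa)$ in settings (a) and (c), and $\{\kappa\}$ in setting (b). The keys that flow along $\mathit{out}$ form the supplier's *packet*, which we require to be nonempty. Packets are pairwise disjoint bounded intervals, and each lies on the side of its supplier.

The *run list* consists of a start node, nodes labeled by consecutive transitions from the initial to the final state, and an end node. Only its decrement nodes store a key. The $\mathit{next}$-edgeset is $(\kappa,\infty)$ for $\mathit{dec}_1$ and $(-\infty,\kappa)$ for $\mathit{dec}_2$. The other nodes pass all keys.

The field $\mathit{out}$ is a bijection from the suppliers for side $j$ to the $\mathit{inc}_j$-nodes. A further field, with empty edgeset, is a bijection from the $\mathit{inc}_j$-nodes to the $\mathit{dec}_j$-nodes. There are no other pointers.

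Successor tests and in-degree constraints express this shape up to detached $\mathit{next}$-cycles. We exclude those by a token that starts at the two heads, follows $\mathit{next}$, and must reach every node.

We further require that the inset of a $\mathit{zero}_j$-node misses $S_j$, and that the end node has an empty inset. For a $\mathit{dec}_1$-node we require the following, and symmetrically for $\mathit{dec}_2$.

- In (a) and (b): $\kappa<p$, $\kappa\in\mathit{is}$, and the inset misses $(-\infty,\kappa)$.
- In (c): $\kappa\le p$, $\kappa\notin\mathit{is}$, and the inset meets $(-\infty,\kappa)$.

In (a) and (b) these requirements imply $\mathsf{Sorted}$, so we may add it as a conjunct.

Consider a model. Let an *item* be a key in (a) and (b), and a packet in (c). We count the items of each side that flow along the run list.

In (a) and (b), an increment adds a finite, positive number of new items, and a decrement removes exactly one.

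In (c), an increment adds exactly one item. A decrement removes at least one, and it removes only whole packets, because its key is outside the inset.

In all settings, an instruction affects only its own side. Each count starts and ends at zero, and each side has equally many increments and decrements. Hence every increment and every decrement changes its count by exactly one. The counts are thus the counter values of a run of the required kind.

Conversely, take such a run. Let $p=0$ and give the supply list consecutive even keys. In (a) and (b), every packet is then a singleton. A $\mathit{dec}_1$-node stores the least key of its inset, and a $\mathit{dec}_2$-node the greatest. In (c), a $\mathit{dec}_1$-node stores the right endpoint of the least packet in its inset, and a $\mathit{dec}_2$-node the left endpoint of the greatest. All requirements hold. ∎

**Proof of Theorem 10(d).** It is undecidable whether two context-free grammars generate a common word [1]. We may assume Chomsky normal form and restrict attention to words of length at least two.

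With successor tests, in-degree constraints, and two reachability tokens, we describe two derivation trees, one for each grammar. They have disjoint inner nodes and the same set of leaves. Each leaf is labeled by a terminal and stores one key, which is the same in both states.

The first tree is the search structure of the old state. Each of its inner nodes stores one old key $\kappa$. It has the old edgesets $(-\infty,\kappa)$ and $(\kappa,\infty)$, and its new edgesets are empty. The second tree plays the same role in the new state.

Under $\mathsf{Sorted}$, all nodes of the first tree are live. This follows by induction from the root, because an open inset that contains $\kappa$ meets both edgesets. So the leaves appear in the first tree in increasing order of their keys. Under $\mathsf{Sorted}'$, the same holds for the second tree. Hence both trees derive the same word.

Conversely, given a common word, give its $i$-th leaf the key $i$. Give each inner node a key strictly between the leaves of its left subtree and those of its right subtree. Both states are then sorted. ∎
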